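# Private Online Learning on a Switching Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how regret depends jointly on privacy and on the number of switches, for online prediction from experts (OPE) and online convex optimization (OCO) against oblivious adversaries. We give a transformation that makes multiplicative weights private while obeying any prescribed budget of $S$ switches. For $d$ experts its regret is
$$\tilde O\Big(\sqrt{T\log d}+\tfrac{T\log d}{S}+\big(\tfrac{T^2\log^2 d}{\varepsilon S}\big)^{1/3}+\tfrac{\log^{3/2}d}{\varepsilon}\Big).$$
For OCO in $\mathbb R^d$ with $S\ge d$ it is $\tilde O\big(\sqrt T+\sqrt d\,T/S+(\sqrt d\,T^2/(\varepsilon S))^{1/3}+d/\varepsilon\big)$. A lower bound for arbitrary private algorithms matches every term that grows with $T$, including its dependence on $d$. In particular, on long horizons, privacy multiplies the number of switches needed for near-optimal regret by $1/\varepsilon$.

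## 1 Introduction

In online learning, a learner picks actions $x_1,\dots,x_T$ from a set $\mathcal X$ and sees the loss $\ell_t$ only after committing to $x_t$. We consider an oblivious adversary, who fixes all losses beforehand, and we measure the expected regret
$$\mathbf{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T\ell_t(x).$$
The sequence of actions must be differentially private with respect to the losses. The two standard cases are prediction from $d$ experts (DP-OPE) and convex optimization in $\mathbb R^d$ (DP-OCO).

Much of the progress on these problems has come from *lazy* algorithms, which rarely change their action [AFKT23b, AKST23]. Asi, Koren, Liu and Talwar [AKLT24] unified this approach in their L2P transformation. Their main theorem yields private low-switching algorithms with a stated privacy cost of order $T^{1/3}/\varepsilon^{2/3}$. Recently, Asi, Feldman, Kale, Koren, Singhal and Talwar [AFK+26] reduced the cost for experts to $\mathrm{polylog}(d,T)/\varepsilon$. They gave up laziness to do so: their algorithm uses few distinct experts, but switches freely among them.

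Laziness matters in its own right whenever deploying a new model is expensive. Taken separately, privacy adds about $1/\varepsilon$ to the regret for experts, and a budget of $S$ switches adds about $T/S$. We ask what the two constraints cost together. The answer contains a third term, $(T^2/(\varepsilon S))^{1/3}$, which can be polynomially larger than all the others.

| | Prior work | This work, at most $S$ switches |
|---|---|---|
| **DP-OPE** | $\sqrt{T\log d}+\frac{T^{1/3}\log d}{\varepsilon^{2/3}}$, as stated in [AKLT24]; $(\sqrt T+\frac1\varepsilon)\,\mathrm{polylog}\,d$ with free switching [AFK+26] | $\sqrt{T\log d}+\frac{T\log d}{S}+\big(\frac{T^2\log^2d}{\varepsilon S}\big)^{1/3}+\frac{\log^{3/2}d}{\varepsilon}$ |
| **DP-OCO** | $\sqrt T+\frac{T^{1/3}\sqrt d}{\varepsilon^{2/3}}$, as stated in [AKLT24]; $d^2\sqrt T+\frac{d^5}{\varepsilon}$ with free switching [AFK+26] | $\sqrt T+\frac{\sqrt k\,T}{S}+\big(\frac{\sqrt k\,T^2}{\varepsilon S}\big)^{1/3}+\frac{\sqrt{dk}}{\varepsilon}$ |

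*Table 1. Regret under $(\varepsilon,\delta)$-DP, up to factors polylogarithmic in $T$ and $1/\delta$, where $k=\min\{d,S\}$. The first three terms of each new bound are optimal.*

### 1.1 Our contributions

**A transformation for every switching budget (Section 3).** Like L2P, our transformation starts from a multiplicative weights measure and produces a private lazy algorithm. Its switches, however, need not consume privacy, so the two resources can be tuned separately. The budget holds on every run, and the transformation also supports pure DP.

**The trade-off for DP-OPE (Section 3.1).** With $S\approx\varepsilon T$ switches we obtain the rate stated in [AKLT24]. Its privacy term then falls as $S^{-1/3}$ until the regret reaches, up to logarithms, that of [AFK+26]. For $T\ge\log^2(d)/\varepsilon^2$, regret $\tilde O(\sqrt{T\log d})$ takes only $\sqrt{T\log d}/\varepsilon$ switches. Simply batching an existing algorithm cannot achieve this, since $S$ fixed batches force regret $\Omega(T/\sqrt S)$.

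**The trade-off for DP-OCO (Section 3.2).** For $S\approx\varepsilon T\ge d$ we obtain $\sqrt T+d^{1/6}T^{1/3}/\varepsilon^{2/3}+d/\varepsilon$, where the stated L2P rate has $\sqrt d$ in place of $d^{1/6}$. For $T\ge d^2/\varepsilon^2$, our bound is minimax optimal up to logarithms for every $S$. In this range, regret $\tilde O(\sqrt T)$ takes $\sqrt{dT}/\varepsilon$ switches.

**Lower bounds for all low-switching private algorithms (Section 4).** The lower bound of [AKLT24] covers resampling algorithms of a particular form, under concentrated DP. Ours assumes only $(\varepsilon,\delta)$-DP and a bound on the expected number of switches. It shows that both switch counts above are necessary up to logarithms. The only remaining gap is in the terms independent of $T$: a factor $\sqrt{\log d}$ for experts and $\sqrt d$ for OCO.

The same construction shows that the batched L2P algorithm cannot itself have the regret stated for it (Remark 4.4). We nevertheless compare with the stated rates, and our proofs do not use them.

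### 1.2 Related work

**Lazy online learning.** Coupling consecutive distributions to save switches goes back to [KV05, GVW10]. The non-private trade-off for experts is in [AT18]. For OCO, [AKST23] obtain regret $\tilde O(\sqrt T+\sqrt d\,T/S)$ and [SK21] prove a lower bound of $\Omega(T/S)$. We use the repeated random losses familiar from these lower bounds. Our addition is a bound on what a private algorithm can gain from one switch.

**Private online learning.** The closest algorithm to ours is that of [AFK+26], and three ideas we use appear there:

- running the tree mechanism [DNPR10, CSS11] on a small pool of experts;
- admitting rising experts at random thresholds;
- measuring progress against a soft minimum.

We implement them without recursion, using priority sampling [DLT07] for experts and a log-concavity argument for OCO. This gives the optimal dependence on $d$ in the trade-off. The analysis of multiplicative weights with identically distributed tree noise is from [AS17], and the regularized measure for OCO is from [GLL22, AKST23]. Additive terms $\log^{3/2}(d)/\varepsilon$ and $\log^2(d)/\varepsilon$ also occur in the realizable and small-loss bounds of [AFKT23a, LY26].

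## 2 Preliminaries

### 2.1 Problem setup

Throughout, $T\ge2$, $S\in\{1,\dots,T\}$, $0<\varepsilon\le1$ and $\delta\le1/2$. The notation $\tilde O$ hides powers of $\log T$ and, when $\delta>0$, of $\log(1/\delta)$. It hides no dependence on $d$. We write $\ell_{(a,b]}=\sum_{t=a+1}^b\ell_t$.

**Definition 2.1.** Two loss sequences are neighbors if they differ in one round. An algorithm is $(\varepsilon,\delta)$-DP if the laws $P,P'$ of $(x_1,\dots,x_T)$ on any two neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$. A *switch* is a round $t\ge2$ with $x_t\ne x_{t-1}$. An algorithm is *$S$-lazy* if it always makes at most $S$ switches.

We study two problems.

1. **DP-OPE.** Here $\mathcal X=[d]$ with $d\ge2$, and losses take values in $[0,1]$.
2. **DP-OCO.** Here $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $1$, and losses are convex and $1$-Lipschitz. After subtracting its minimum, each loss takes values in $[0,1]$. For diameter $D$ and Lipschitz constant $L$, regret scales by $LD$.

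### 2.2 Tools from differential privacy and probability

A mechanism is $\rho$-CDP if, on neighbors, its Rényi divergence of every order $q>1$ is at most $q\rho$.

**Lemma 2.2** ([DR14, BS16]).

1. Under adaptive composition, $(\varepsilon,\delta)$ parameters add, and so do CDP parameters.
2. $\xi$-DP implies $(\xi^2/2)$-CDP, and $\rho$-CDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
3. On inputs differing in $B$ rounds, an $(\varepsilon,\delta)$-DP algorithm satisfies the DP inequality with parameters $(B\varepsilon,Be^{B\varepsilon}\delta)$.
4. Sampling $x$ with weight $e^{q(x)}$ is $2\Delta$-DP if each $q(x)$ has sensitivity $\Delta$.

Parts 1 and 2 hold separately for each fixed pair of inputs.

**Lemma 2.3** (AboveThreshold [DR14]). There is an $\varepsilon_0$-DP mechanism that reads up to $T$ queries of sensitivity $\Delta$ and may *fire* at one of them, after which it halts. Given a threshold $\theta$, put $\alpha=8\Delta\log(2T/\gamma)/\varepsilon_0$. With probability at least $1-\gamma$, a query at which it fires is at least $\theta-\alpha$, and every other query it reads is at most $\theta+\alpha$.

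**Lemma 2.4** ([Pré73, Led01]). Let $\mu$ have density $e^{-V}$ on a convex body, where $V$ is $\lambda$-strongly convex. Then:

1. $\mu(\theta A+(1-\theta)A')\ge\mu(A)^\theta\mu(A')^{1-\theta}$ for convex sets $A,A'$ and $\theta\in(0,1)$.
2. $\log\mathbb E_\mu e^{f-\mathbb E_\mu f}\le L^2/(2\lambda)$ for every $L$-Lipschitz $f$.

We also use a form of the Chernoff bound. Let $X$ be a sum of indicators whose conditional probabilities, given the earlier ones, are bounded by constants with sum $M_0$. Then $\mathbb Ee^X\le e^{(e-1)M_0}$, so
$$\Pr[X\ge2M_0+\log(1/\gamma)]\le\gamma.\tag{1}$$

## 3 Scout and Follow: Private Algorithms with a Switching Budget

The input to the transformation is a multiplicative weights measure with prior $\pi$ and rate $\beta$. When it is started after round $o$, its distribution and potential after round $t$ are
$$\mu_t\propto\pi\, e^{-\beta\ell_{(o,t]}},\qquad \Psi_t=-\tfrac1\beta\log\mathbb E_\pi e^{-\beta\ell_{(o,t]}}.$$
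Thus $\Psi_o=0$, and for $o\le a\le t$,
$$\Psi_t-\Psi_a=-\tfrac1\beta\log\mathbb E_{\mu_a}e^{-\beta\ell_{(a,t]}}.\tag{2}$$
Let $R_0>0$ be such that $\Psi_t\le\min_x\ell_{(o,t]}(x)+R_0$ always holds.

We access the measure through an online procedure that we call a *scout*. A scout is started with times $o\le a<T$, uses fresh randomness, and reads only losses after round $o$. Before each round $t>a$ it publishes a list $z_t\in\mathcal X^m$, and after the round it may stop. Its *phase* is $(a,b]$, where $b$ is the round after which it stops, or $T$ if it never does. Its *record* consists of its lists and stopping decisions. Define
$$\mathrm{lead}_t=\Psi_t-\Psi_a-\min_{j\in[m]}\sum_{s=a+1}^t\ell_s(z_s(j)).$$

**Assumption 3.1.** There are parameters $m\ge2$ and $w,G,\xi>0$ such that the following hold for every loss sequence and all $o\le a<T$.

- **(S1)** The list changes at most $m$ times during the phase.
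- **(S2)** With probability at least $1-T^{-2}$, the phase is *good*. This means that $\mathrm{lead}_b\ge G$ if the scout stops, $\mathrm{lead}_b\ge-G$ otherwise, and $|\ell_t(z_t(j))-\mathbb E_{\mu_a}\ell_t|\le w$ for all $t\in(a,b]$ and $j\in[m]$.
- **(S3)** The record is $(\varepsilon/4)$-DP with respect to a loss after round $a$, and $(\xi^2/2)$-CDP with respect to any other loss.

**Technique overview.** In L2P, a switch draws a new sample from a distribution that depends on all the data, and therefore spends privacy. Here only the scout consults the history. A second procedure, the *follower*, chooses among the $m$ positions of the list using noisy sums. Its switches are post-processing.

Each completed phase puts us $G/2$ ahead of the potential. After $2R_0/G$ phases we are ahead of every fixed action, so we can discard the history at no cost in regret. Hence each loss influences few phases, however often we switch.

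The follower updates once per batch of $B$ rounds, which costs about $w^2BT/G$ in regret. Between updates, its log-weights move by about $wB/G$ because of the losses and by about $w/(\varepsilon G)$ because of the noise. It therefore makes about $(wT/G)(1+1/(\varepsilon B))$ switches. Balancing these two effects produces the cube-root term.

We now give the details. Set
$$h=\lfloor\log_2T\rfloor+1,\qquad \nu=\frac{4mh^2}{\varepsilon}\log(hmT^2),\qquad \eta=\frac{16w\log m}{G},\qquad K=\Big\lceil\frac{2R_0}{G}\Big\rceil,$$
$$S_0=(m+1)\Big(1+\frac{wT}{G}\Big)+4\eta T\Big(1+\frac{2\nu}{B}\Big)+\log T.$$
The follower uses the losses
$$g_t(j)=\mathrm{clip}_{[0,1]}\Big(\frac12+\frac{\ell_t(z_t(j))-\ell_t(z_t(1))}{4w}\Big).$$
For each completed dyadic interval of batches in the phase, it computes the sum of the $g_t$ and adds independent Laplace noise of scale $4mh/\varepsilon$ to each coordinate. The sum over the first $r$ batches is assembled from at most $h$ such intervals. We pad it with fresh noise so that each coordinate of its error $N_r$ is a sum of exactly $h$ independent Laplace variables. Thus $N_0,N_1,\dots$ all have the same law.

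> **Algorithm 1: Scout and Follow.** Set $o=a=0$. While $a<T$:
>
> 1. Start a scout with times $(o,a)$. Divide the rounds after $a$ into batches of length $B$.
> 2. Before batch $r+1$, for $r=0,1,\dots$, form the distribution
> $$p_r(j)\propto\exp\Big(-\eta\Big(\sum_{t=a+1}^{a+rB}g_t(j)+N_r(j)\Big)\Big).$$
> Draw $J_0\sim p_0$. For $r\ge1$, keep $J_r=J_{r-1}$ with probability $\min\{1,p_r(J_{r-1})/p_{r-1}(J_{r-1})\}$. Otherwise draw $J_r$ with weights $(p_r-p_{r-1})_+$.
> 3. In each round $t$ of batch $r+1$, play $z_t(J_r)$.
> 4. When the phase ends at $b$, possibly inside a batch, set $a=b$. After every $K$-th phase also set $o=b$, which begins a new *epoch*.
>
> *Cutoff:* once $\lfloor S_0\rfloor$ switches have been made, repeat the last action until the end.

**Theorem 3.2.** Suppose Assumption 3.1 holds with $G\ge32w\nu$ and $\xi\le\varepsilon/(4\sqrt{K\log(1/\delta)})$. Then for every integer $B\ge1$, Algorithm 1 is $(\varepsilon,\delta)$-DP, makes at most $S_0$ switches, and has
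$$\mathbf{Reg}_T\le R_0+2G+\frac{8w^2BT\log m}{G}+4.$$
If the second guarantee in (S3) is $\xi$-DP and instead $\xi\le\varepsilon/(2K)$, the same conclusions hold with $\varepsilon$-DP.

We first analyze regret and switches without the cutoff. The scouts never see the follower's choices. Conditioning on all records therefore fixes the phases and the vectors $g_t$, and leaves the law of the follower's randomness unchanged.

**Proposition 3.3** (Regret of the follower). Suppose $G\ge32w\nu$, and condition on all records. In a good phase $(a,b]$, the expected loss is at most
$$\Psi_b-\Psi_a-\mathrm{lead}_b+\frac G2+\frac{8w^2B(b-a)\log m}{G}.$$

*Proof.* Step 2 is a maximal coupling, so $J_r\sim p_r$ given the noise. Since the $N_r$ have a common law, the expected loss is unchanged if we replace all of them by a single vector $N$ with that law. The $p_r$ are then multiplicative weights iterates with prior $p_0\propto e^{-\eta N}$, and $\log(1/p_0(j))\le\log m+2\eta\|N\|_\infty$.

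A batch of length $B_r\le B$ has loss in $[0,B_r]$. By Hoeffding's lemma, the regret on the losses $g_t$ is at most
$$\frac{\log m}{\eta}+2\|N\|_\infty+\frac\eta8\sum_rB_r^2.$$
We have $\sum_rB_r^2\le B(b-a)$ and $\mathbb E\|N\|_\infty\le h\cdot\frac{4mh}{\varepsilon}(1+\log m)\le\nu$.

No clipping occurs in a good phase, so the actual regret to the best list position is $4w$ times this quantity. In expectation it is at most $G/4+8w\nu+8w^2B(b-a)\log(m)/G$, and $8w\nu\le G/4$. ∎

**Lemma 3.4** (Number of switches). With probability at least $1-3/T$, the algorithm without the cutoff makes at most $S_0$ switches.

*Proof.* There are at most $T$ phases, so all are good with probability at least $1-1/T$. By (2) and Jensen's inequality, $\Psi_b-\Psi_a\le\mathbb E_{\mu_a}\ell_{(a,b]}$. A good phase that stops therefore has $G\le\mathrm{lead}_b\le w(b-a)$. So there are at most $1+wT/G$ phases. New phases and changes of list cause at most $(m+1)(1+wT/G)$ switches.

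At most $T$ vectors $N_r$ are used in the whole run, each built from $hm$ Laplace variables. By a union bound, all satisfy $\|N_r\|_\infty\le\nu$ with probability at least $1-1/T$. Condition on the records and on such noise.

Each exponent changes by at most $\eta(B+2\nu)$ between batches. Hence $p_r(j)\ge e^{-2\eta(B+2\nu)}p_{r-1}(j)$ for every $j$. Given the past, an update changes the index with probability at most $2\eta(B+2\nu)$. There are at most $T/B$ updates, and (1) with $\gamma=1/T$ completes the proof. ∎

We now combine these facts and prove privacy.

*Proof of Theorem 3.2.* **Regret.** Suppose all phases are good, and sum Proposition 3.3 over an epoch $(o,b]$. Set aside the last term of that proposition, whose total over all epochs is $8w^2BT\log(m)/G$.

If the epoch consists of $K$ phases that stop, what remains is at most
$$\Psi_b-KG/2\le\min_x\ell_{(o,b]}(x).$$
In the final epoch, every phase except possibly the last one stops, so what remains is at most
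$$\Psi_b+3G/2\le\min_x\ell_{(o,b]}(x)+R_0+3G/2.$$
The minima over the epochs sum to at most the minimum over the whole horizon. The event that some phase is not good adds at most $1$ to the expected regret. By Lemma 3.4, the cutoff adds at most $3$.

**Privacy.** Fix neighbors that differ in round $t_0$. We reveal the output in three stages.

*Stage 1: the records up to and including the phase that contains $t_0$.* A scout that stops before $t_0$ has not read $\ell_{t_0}$. So, given the earlier records, its law restricted to that event is the same on both inputs. For the phase containing $t_0$, the two laws are within a factor $e^{\varepsilon/4}$ by (S3). Multiplying these conditional laws shows that Stage 1 is $(\varepsilon/4)$-DP.

*Stage 2: the remaining records.* Given Stage 1, fewer than $K$ further scouts belong to the epoch containing $t_0$, and later scouts do not read $\ell_{t_0}$. By (S3), this stage is $\rho$-CDP with $\rho=K\xi^2/2\le\varepsilon^2/(32\log(1/\delta))$. It is therefore $(\varepsilon/2,\delta)$-DP. In the pure case it is $K\xi$-DP, and $K\xi\le\varepsilon/2$.

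*Stage 3: the noisy sums.* Given all records, only $g_{t_0}\in[0,1]^m$ differs between the inputs. It enters at most $h$ dyadic sums, so the Laplace noise makes this stage $(\varepsilon/4)$-DP.

The actions, including the cutoff, are a post-processing of the three stages. Composition gives the claim. ∎

Both applications use the same choice of parameters.

**Corollary 3.5.** Let $c_1,c_2\ge1/2$ and $A>0$. Suppose that for every $R\ge A$, the hypotheses of Theorem 3.2 can be met with
$$m=\tilde O(1),\qquad R_0+G=\tilde O(R),\qquad w^2/G=\tilde O(c_1/R),\qquad w/G=\tilde O(c_2/R).$$
Then for every $S$ there is an $S$-lazy algorithm with the same privacy guarantee and
$$\mathbf{Reg}_T=\tilde O\Big(\sqrt{c_1T}+\frac{c_2T}{S}+\Big(\frac{c_1c_2T^2}{\varepsilon S}\Big)^{1/3}+A\Big).$$

*Proof.* For $R\ge\max\{A,\sqrt{c_1T}\}$, take $B=\lceil R^2/(c_1T)\rceil$. The regret is then $\tilde O(R)$. Since $\nu=\tilde O(1/\varepsilon)$, there is $Q=\tilde O(1)$ with $Q\ge1$ such that
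$$S_0\le Q\Big(1+\frac{c_2T}{R}+\frac{c_1c_2T^2}{\varepsilon R^3}\Big).$$
If $S\ge3Q$, let $R$ be $3Q$ times the sum of the four terms in the claim. Then $S_0\le S$. If $S<3Q$, play one fixed action, whose regret is at most $T=\tilde O(c_2T/S)$. ∎

### 3.1 Application to DP-OPE

Let $\pi$ be uniform on $[d]$, so that $R_0=\log(d)/\beta$. A sample from $\mu_a$ can miss an expert whose weight starts small and later grows. Our scout therefore admits an expert to its pool when the expert's weight crosses a random threshold. Before the pool becomes large, some admitted expert goes on to multiply its weight by a large constant, and following that expert gives the required lead. The details are in Appendix A.1.

**Lemma 3.6.** For $0<\beta\le1$, there is a scout satisfying (S1) and (S2) with $m=O(\log^2T)$, $w=1$ and $G=1/\beta$. Its record is $\xi$-DP with respect to every loss, where $\xi=O(\beta\log^2T)$.

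**Theorem 3.7** (DP-OPE). For every $S$ there is an $S$-lazy $(\varepsilon,\delta)$-DP algorithm with
$$\mathbf{Reg}_T=\tilde O\Big(\sqrt{T\log d}+\frac{T\log d}{S}+\Big(\frac{T^2\log^2d}{\varepsilon S}\Big)^{1/3}+\frac{\log^{3/2}d}{\varepsilon}\Big).$$
Under $\varepsilon$-DP, the same bound holds with last term $\log^2(d)/\varepsilon$.

*Proof.* Take $\beta=\log(d)/R$ in Lemma 3.6. Then $R_0=R$, $K=\lceil2\log d\rceil$ and $w^2/G=w/G=\log(d)/R$. We need $\beta\le1$, $\xi\le\varepsilon/4$ and the two conditions of Theorem 3.2. All hold for $R\ge A$, with $A=\tilde O(\log^{3/2}(d)/\varepsilon)$ in the approximate case and $A=\tilde O(\log^2(d)/\varepsilon)$ in the pure case. Apply Corollary 3.5 with $c_1=c_2=\log d$. ∎

### 3.2 Application to DP-OCO

Fix $x_0\in\mathcal X$. Let $\pi$ have density proportional to $e^{-d\|x-x_0\|^2/2}$ on $\mathcal X$, relative to its affine hull. For a minimizer $x^\star$ of $\ell_{(o,t]}$, the set $x^\star+(\mathcal X-x^\star)/T$ has prior mass at least $e^{-d/2}T^{-d}$. Its points have cumulative loss within $1$ of the minimum. So we may take
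$$R_0=1+\frac{d(1/2+\log T)}{\beta}.$$

Convexity makes later admissions unnecessary. Under a log-concave measure, a convex function cannot be much smaller on a rare set unless its typical values are already spread out. The scout therefore draws $O(\log T)$ exact samples from $\mu_a$ and waits until the best one is well ahead of the median one. The details are in Appendix A.2.

**Lemma 3.8.** For $0<\beta\le\varepsilon/(128\log(6T^3))$, there is a scout satisfying Assumption 3.1 with
$$m=O(\log T),\qquad w=O\big(\sqrt{\log(T)/d}\big),\qquad G=\frac1{4\beta},\qquad \xi=2\beta\sqrt{m/d}.$$
Its record is also $2\beta m$-DP with respect to a loss at or before round $a$.

**Theorem 3.9** (DP-OCO). For every $S$, with $k=\min\{d,S\}$, there is an $S$-lazy $(\varepsilon,\delta)$-DP algorithm with
$$\mathbf{Reg}_T=\tilde O\Big(\sqrt T+\frac{\sqrt k\,T}{S}+\Big(\frac{\sqrt k\,T^2}{\varepsilon S}\Big)^{1/3}+\frac{\sqrt{dk}}{\varepsilon}\Big).$$
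Under $\varepsilon$-DP, the same bound holds with last term $d^2/\varepsilon$.

*Proof.* Suppose first that $S\ge d$. Take $\beta=d/R$ in Lemma 3.8. Then $K=O(d\log T)$, $R_0+G=\tilde O(R)$, $w^2/G=\tilde O(1/R)$ and $w/G=\tilde O(\sqrt d/R)$. Since $\xi\sqrt K=\tilde O(\beta)$, all conditions hold for $R\ge A$ with $A=\tilde O(d/\varepsilon)$. For pure DP we need $2\beta m\le\varepsilon/(2K)$, which gives $A=\tilde O(d^2/\varepsilon)$. Apply Corollary 3.5 with $c_1=1$ and $c_2=\sqrt d$.

For $S<d$, noisy projected gradient descent suffices. Use at most $S$ batches of length at most $B=\lceil T/S\rceil$. After each batch, take one step along the sum of its subgradients plus Gaussian noise with standard deviation $\sigma=O(\sqrt{\log(1/\delta)}/\varepsilon)$ per coordinate.

Given the earlier noisy sums, a loss affects only one sum, by at most $2$ in Euclidean norm. So the algorithm is $(\varepsilon,\delta)$-DP. The noise has mean zero, so the usual analysis [Zin03] bounds the regret by
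$$\sqrt{S(B^2+d\sigma^2)}\le2T/\sqrt S+\sigma\sqrt{dS}.$$
For pure DP, use Laplace noise of scale $2\sqrt d/\varepsilon$, which makes the last term $O(d\sqrt S/\varepsilon)$. ∎

## 4 Lower bound for all low-switching private algorithms

We now show that the trade-offs above cannot be improved. No assumption is made on how the algorithm chooses its actions or its switching times.

**Theorem 4.1.** Let $\delta\le1/(50T)$. Consider an $(\varepsilon,\delta)$-DP algorithm that makes at most $S$ switches in expectation on every input.

1. For DP-OPE, some loss sequence forces
$$\mathbf{Reg}_T=\Omega\Big(\min\Big\{T,\ \sqrt{T\log d}+\frac{T\log d}{S}+\Big(\frac{T^2\log^2d}{\varepsilon S}\Big)^{1/3}+\frac{\log d}{\varepsilon}\Big\}\Big).$$
2. For DP-OCO on a Euclidean ball of diameter $1$, with $k=\min\{d,S\}$ and $T\ge k/\varepsilon$, some loss sequence forces
$$\mathbf{Reg}_T=\Omega\Big(\sqrt T+\frac{\sqrt k\,T}{S}+\Big(\frac{\sqrt k\,T^2}{\varepsilon S}\Big)^{1/3}+\frac{\sqrt k}{\varepsilon}\Big).$$

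Both parts reduce to the *cube game*, with actions in $[-1,1]^k$ and losses $x\mapsto\pm x(i)$ or $0$. A *block* consists of $B$ consecutive rounds with the same loss $\sigma x(i)$, where $\sigma$ is an independent uniform sign.

To profit from a block, an algorithm must switch inside it, and the direction of the switch must correlate with $\sigma$. Privacy limits that correlation to about $\varepsilon B$. The next lemma, proved in Appendix B, says that the two limitations multiply.

**Lemma 4.2.** Let $q$ be the probability that an $(\varepsilon,\delta)$-DP algorithm does not keep one action throughout a given block. Its expected loss on that block is at least
$$-\min\{2Bq,\ 4\varepsilon B^2q+6B^2\delta\}.$$

**Lemma 4.3.** Let $k\le T$. Under the hypotheses of Theorem 4.1, the worst-case regret in the cube game is
$$\Omega\Big(\min\Big\{T,\ \sqrt{kT}+\frac{kT}{S}+\Big(\frac{k^2T^2}{\varepsilon S}\Big)^{1/3}+\frac k\varepsilon\Big\}\Big).$$

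*Proof.* Fix an integer $1\le B\le T/k$. Give each coordinate $N=\lfloor T/(kB)\rfloor\ge T/(2kB)$ blocks, and fill the remaining rounds with zero losses. By Khintchine's inequality, a sum of $N$ independent signs has expected absolute value at least $\sqrt{N/2}$. So the best vertex has expected loss at most
$$-kB\sqrt{N/2}\le-\tfrac12\sqrt{kBT}.$$
The probabilities $q$ of the blocks sum to at most $S$. There are at most $T/B$ blocks, and $6BT\delta\le B/8\le\sqrt{kBT}/8$. By Lemma 4.2, the regret averaged over the signs is at least
$$\tfrac38\sqrt{kBT}-\min\{2BS,\ 4\varepsilon B^2S\}.\tag{3}$$
If $B=1$, then every $q$ is zero and the second term can be dropped.

Choose $B=\max\{1,\lfloor B^\star\rfloor\}$, where
$$B^\star=\min\Big\{\frac Tk,\ \max\Big\{\frac{kT}{64S^2},\ \Big(\frac{kT}{256\varepsilon^2S^2}\Big)^{1/3}\Big\}\Big\}.$$
If $B>1$, the minimum in (3) is at most $\sqrt{kBT}/4$. In either case the regret is at least $\sqrt{kBT}/8$. Since $B\ge\max\{1,B^\star\}/2$, this gives the first three terms.

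For the last term, use one block per coordinate, with $B=\max\{1,\lfloor\min\{T/k,1/(8\varepsilon)\}\rfloor\}$. The best vertex has loss $-kB$. By Lemma 4.2, the algorithm has expected loss at least $-kB/2-B/8$. The regret is therefore $\Omega(\min\{T,k/\varepsilon\})$. ∎

*Proof of Theorem 4.1.* For experts, take $k=\min\{\lfloor\log_2d\rfloor,T\}$. Label the experts by vertices of the cube so that every vertex is used, and replace each cube loss $\ell$ by $(1+\ell)/2$. Lemma 4.3 gives part 1.

For OCO, center the ball at the origin. It contains the cube $C=\frac1{2\sqrt k}[-1,1]^k\times\{0\}^{d-k}$. Replace each cube loss $\ell$ by the convex $1$-Lipschitz function $\frac12(\ell(x)+\mathrm{dist}(x,C))$.

Projecting the actions onto $C$ preserves privacy and increases neither the loss nor the number of switches. So the regret is at least $1/(4\sqrt k)$ times the bound in Lemma 4.3. Since $k\le S\le T$ and $k/\varepsilon\le T$, each of the four summands in that bound is at most $T$. This gives part 2. ∎

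The terms $\sqrt T+\sqrt k\,T/S$ were derived without using privacy. Thus the factor $\sqrt d$ in the lazy OCO bound of [AKST23] is necessary when $S\ge d$.

**Remark 4.4** (Fixed batches). Suppose an algorithm keeps one action throughout each of a predetermined sequence of batches of length $B\le T$. Aligning the blocks with these batches makes every $q$ zero, so its regret is $\Omega(\sqrt{BT})$, even with two experts.

L2P has this form, with $B=1/\varepsilon$ for experts. At $\varepsilon=T^{-1/4}$ its regret is therefore $\Omega(T^{5/8})$, whereas the bound stated in [AKLT24] is $\tilde O(\sqrt T)$. The discrepancy comes from Proposition 3.3 of the June 2024 version. Its proof charges $O(B\eta)$ per round when two coupled actions differ, although their losses can then differ by a constant. Theorem 3.7 shows that the stated rate is nonetheless achievable, up to logarithms, with about $\varepsilon T$ switches.

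## 5 Conclusion

Privacy and laziness together cost more than the sum of their separate costs. We identified the extra term for experts and for convex losses, and matched it with one transformation.

Two gaps remain. The term independent of $T$ is not matched by our lower bound, which for DP-OCO matters only when $T<d^2/\varepsilon^2$. Our upper bounds also carry polylogarithmic factors in $T$, including on the leading term, and we do not know which of these are necessary.

## A Missing proofs for Section 3

### A.1 Proof of Lemma 3.6

**The scout.** Set $\gamma=1/(7T^2)$, $\Lambda=41$ and
$$M=\lceil4e^2\Lambda\log(T/\gamma)\rceil,\qquad n=240M,\qquad \kappa=8\log(2Tn/\gamma),\qquad \varepsilon_0=4\beta\kappa.$$
Draw independent uniform variables $U_x\in(0,1)$ for $x\in[d]$, and define the priorities $P_t(x)=M\mu_t(x)/U_x$. Given the $U_x$, each $\log P_t(x)$ has sensitivity $2\beta$. It changes by at most $\beta$ per round.

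The scout keeps an ordered pool, initially empty. At each time $t=a,\dots,T-1$, before round $t+1$, it repeats the following while the pool has fewer than $n$ members and some expert is outside it:

- Submit $\max_{x\notin\text{pool}}\log P_t(x)$ to AboveThreshold, run with threshold $0$ and privacy $\varepsilon_0$.
- If it does not fire, proceed to the next round.
- If it fires, admit an outside expert sampled with weight $P_t(x)^\kappa$, and start a new copy of AboveThreshold.

The list has $m=n^2$ positions, indexed by pairs $(i,j)$. Position $(i,j)$ names the $j$-th member of the pool if there is one, otherwise the $i$-th member if there is one, and otherwise expert $1$. The list changes at most $n$ times, which gives (S1).

After each round $t$, the scout submits $\mathrm{lead}_t$ to a separate copy of AboveThreshold, with threshold $2G$ and privacy $\varepsilon_0$. It stops when this copy fires.

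**Privacy.** We may imagine running the admissions to the horizon first and the stopping test afterwards. The record is obtained by truncation.

The admissions use at most $n$ threshold tests and $n$ selections, each $\varepsilon_0$-DP. Given the lists, $\mathrm{lead}_t$ has sensitivity $2$, because changing one loss affects at most two of its three terms, each by at most $1$. The record is therefore $\xi$-DP with $\xi=(2n+1)\varepsilon_0=O(\beta\log^2T)$.

**Accuracy of the private steps.** By Lemma 2.3, except with probability $2\gamma$, all admission tests have error at most $1/2$ and the stopping test has error at most $G/2$.

For every $p>0$ we have $\mathbb E\min\{p/U_x,1\}^2\le2p$. By Markov's inequality, except with probability $\gamma$,
$$\sum_{t=a}^{T-1}\sum_x\min\{P_t(x),1\}^2\le2MT/\gamma.$$
When an accurate test fires, some outside expert has priority at least $e^{-1/2}$. The probability of selecting an expert with priority below $e^{-1}$ is then at most
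$$e^{\kappa/2}\cdot e^{-(\kappa-2)}\cdot2MT/\gamma\le\gamma/n.$$
Hence, except with probability $4\gamma$ in total, the stopping test is accurate and the following hold:

- **(a)** Every expert has priority at least $1/e$ when it is admitted.
- **(b)** If the pool has fewer than $n$ members after the admissions at time $t$, it contains every $x$ with $P_t(x)>e$.

**Three sampling events.** Let $\bar\mu_t(x)=\max_{a\le s\le t}\mu_s(x)$. Call $x$ a *riser* at time $t$ if $\bar\mu_t(x)\ge\Lambda\mu_a(x)$. Let $\Gamma_t$ be the sum of $\bar\mu_t(x)$ over the risers. Let $\tau$ be the first $t\le T$ with $\Gamma_t\ge1/4$, or $T$ if there is none. These quantities do not depend on the scout's randomness, and $\tau>a$.

*(i) The pool stays small until $\tau$.* We have
$$\sum_x\bar\mu_\tau(x)\le\sum_x\bar\mu_{\tau-1}(x)+1\le\Lambda+\tfrac14+1\le43.$$
The expected number of experts with $M\bar\mu_\tau(x)/U_x\ge1/e$ is thus at most $43eM\le117M$. By (1), there are fewer than $n$ of them except with probability $\gamma$. By (a), the pool then has fewer than $n$ members through time $\tau$, so (b) applies.

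*(ii) Some initial member keeps up.* Fix $s>a$ with $\Gamma_s<1/4$. Experts with $\mu_s(x)\ge\Lambda\mu_a(x)$ have $\mu_s$-mass below $1/4$. Experts with $\mu_s(x)<\mu_a(x)/2$ have $\mu_s$-mass at most $1/2$. The remaining experts have $\mu_s$-mass at least $1/4$, and hence $\mu_a$-mass at least $1/(4\Lambda)$.

The probability that none of them has $P_a(x)>e$ is at most $e^{-M/(4e\Lambda)}\le\gamma/T$. So, except with probability $\gamma$, for every such $s$ some expert $y_s$ admitted at time $a$ satisfies $\mu_s(y_s)\ge\mu_a(y_s)/2$.

*(iii) Some riser has a low threshold.* Suppose $\Gamma_\tau\ge1/4$. Except with probability $e^{-M/(4e^2\Lambda)}\le\gamma$, some riser $x$ at time $\tau$ satisfies $M\bar\mu_\tau(x)/U_x>e^2\Lambda$.

**The lead.** Assume all of the above events, which fail with total probability at most $7\gamma=T^{-2}$. We use the identity
$$\Psi_t-\Psi_s-\ell_{(s,t]}(x)=\frac1\beta\log\frac{\mu_t(x)}{\mu_s(x)}.\tag{4}$$
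If the scout stops, then $\mathrm{lead}_b\ge2G-G/2\ge G$.

We claim that it does stop if $\Gamma_\tau\ge1/4$. Take $x$ from (iii), and let $t\in(a,\tau]$ be a time at which $\mu_t(x)=\bar\mu_\tau(x)$. Then $P_t(x)>e^2\Lambda$, so $P_{t-1}(x)>e$. By (b), $x$ is admitted at some time $s<t$.

If $s=a$, then $\mu_t(x)\ge\Lambda\mu_s(x)$ because $x$ is a riser. If $s>a$, then (b) gives $P_{s-1}(x)\le e$. Hence $P_s(x)\le e^2$, and again $\mu_t(x)\ge\Lambda\mu_s(x)$.

Some list position plays $y_s$ on $(a,s]$ and $x$ on $(s,t]$, the first interval being empty if $s=a$. By (4),
$$\mathrm{lead}_t\ge\frac{\log\Lambda-\log2}{\beta}>3G.$$
So the stopping test fires by round $t$, as claimed.

Consequently, if the scout never stops, then $\Gamma_T<1/4$. By (ii) and (4), $\mathrm{lead}_T\ge-\log(2)/\beta\ge-G$. The last condition in (S2) is automatic with $w=1$. ∎

### A.2 Proof of Lemma 3.8

**The scout.** Set $\gamma=1/(3T^2)$ and $p=1/2000$. Let $m$ be the least odd integer that is at least $\log(2T/\gamma)/(2p^2)$. Draw $z(1),\dots,z(m)$ independently from $\mu_a$ and use this list throughout the phase, so that (S1) holds.

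Let $u_t$ and $v_t$ be the minimum and the median of the values $\ell_{(a,t]}(z(j))$. After round $t$, submit $D_t=v_t-u_t$, which has sensitivity $2$, to AboveThreshold with threshold $2/\beta$ and privacy $\varepsilon/4$. Stop when it fires.

**Privacy.** A loss after round $a$ affects only the test, which is $(\varepsilon/4)$-DP.

Any other loss affects the record only through the samples. Changing it replaces $\mu_a$ by $\mu'\propto\mu_ae^{-\phi}$, where $\phi$ is $2\beta$-Lipschitz. Center $\phi$ under $\mu_a$. The negative log-density of $\mu_a$ is $d$-strongly convex, so Lemma 2.4 gives
$$D_q(\mu_a\|\mu')=\log\mathbb E_{\mu_a}e^{-\phi}+\frac1{q-1}\log\mathbb E_{\mu_a}e^{(q-1)\phi}\le\frac{2q\beta^2}{d}.$$
Composition over the $m$ samples proves (S3). Each sample is also $2\beta$-DP by Lemma 2.2, which gives the pure guarantee.

**Three events.** Each of the following fails with probability at most $\gamma$.

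*(i)* For all $t$ and $j$, we have $|\ell_t(z(j))-\mathbb E_{\mu_a}\ell_t|\le w$, where $w=\sqrt{2\log(2mT/\gamma)/d}$. This follows from Lemma 2.4 and a union bound.

*(ii)* For every $t$, the empirical distribution function of the values $\ell_{(a,t]}(z(j))$ is uniformly within $p$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] bounds the failure probability for one $t$ by $2e^{-2mp^2}\le\gamma/T$.

*(iii)* The test has error at most $64\log(2T/\gamma)/\varepsilon\le1/(2\beta)$.

**The lead.** Assume these events. We have $D_a=0$ and $|D_t-D_{t-1}|\le1\le1/(2\beta)$. By (iii), $D_b\le3/\beta$ always, and $D_b\ge1/\beta$ if the scout stops.

Write $f=\ell_{(a,b]}$, $u=u_b$, $v=v_b$ and $\mu=\mu_a$. Event (ii) holds for all $t$, and hence at the random time $b$. It gives
$$\mu(f<u)\le p,\qquad \mu(f<v)\le0.6,\qquad \mu(f\le u+3/\beta)\ge\mu(f\le v)\ge0.4.$$

Fix $y>0$. Let $A=\{f<u-y\}$, $A'=\{f\le u+3/\beta\}$ and $\theta=3/(3+\beta y)$. Convexity of $f$ implies $\theta A+(1-\theta)A'\subset\{f<u\}$. By Lemma 2.4, $p\ge\mu(A)^\theta\,0.4^{1-\theta}$. Since $0.4/p=800>e^6$,
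$$\mu(f<u-y)\le p\,(p/0.4)^{\beta y/3}\le pe^{-2\beta y}.$$
Therefore
$$\mathbb E_\mu\big[e^{-\beta(f-u)}\mathbf 1_{f<u}\big]=\mu(f<u)+\int_0^\infty\beta e^{\beta y}\mu(f<u-y)\,dy\le2p.$$
On $\{f\ge u\}$ we have $e^{-\beta(f-u)}\le1$. On $\{f\ge v\}$, which has mass at least $0.4$, we have $e^{-\beta(f-u)}\le e^{-\beta D_b}$. By (2),
$$e^{-\beta\,\mathrm{lead}_b}=\mathbb E_\mu e^{-\beta(f-u)}\le0.601+0.4e^{-\beta D_b}.$$
The right side is always below $e^{1/4}$. If the scout stops, it is at most $0.601+0.4/e<e^{-1/4}$. Together with (i), this proves (S2) with $G=1/(4\beta)$. ∎

## B Missing proofs for Section 4

### B.1 Proof of Lemma 4.2

Let the block begin in round $s$ and use coordinate $i$. Put
$$Z=\sum_{t=s}^{s+B-1}\big(x_t(i)-x_s(i)\big).$$
The action $x_s$ is independent of $\sigma$, so the expected loss on the block equals $\mathbb E[\sigma Z]$. We have $|Z|\le2B$, and $Z=0$ if the action is constant on the block. Thus $\mathbb E|Z|\le2Bq$. This proves the first bound, and also the second when $\varepsilon B>1$.

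Now suppose $\varepsilon B\le1$. Let $\mathbb E_+$ and $\mathbb E_-$ denote expectation given $\sigma=1$ and $\sigma=-1$. For fixed values of the other signs, the two inputs differ in $B$ rounds. Let $Y$ be any function of the actions with values in $[0,2B]$. Applying part 3 of Lemma 2.2 to the events $\{Y>y\}$ and integrating gives
$$\mathbb E_\pm Y-\mathbb E_\mp Y\le(e^{\varepsilon B}-1)\,\mathbb E_\mp Y+2B\cdot3B\delta\le2\varepsilon B\,\mathbb E_\mp Y+6B^2\delta.$$
Apply this to the positive and negative parts of $Z$. We obtain
$$|\mathbb E_+Z-\mathbb E_-Z|\le2\varepsilon B\big(\mathbb E_+|Z|+\mathbb E_-|Z|\big)+12B^2\delta=4\varepsilon B\,\mathbb E|Z|+12B^2\delta.$$
Since $\mathbb E[\sigma Z]=(\mathbb E_+Z-\mathbb E_-Z)/2$, it follows that $|\mathbb E[\sigma Z]|\le4\varepsilon B^2q+6B^2\delta$. ∎
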